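# Minimax Rate for the FLIPD Field without a Density Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLIPD field of a distribution is the logarithmic scale derivative of its Gaussian kernel mass. Seo, Jeong and Kim (2026) showed that its minimax estimation rate is $(n\sigma^d)^{-1}$ for smooth densities bounded away from zero on a $d$-dimensional manifold. We determine the rate when these density assumptions are removed. Over all probability measures on a manifold of reach at least $\tau$, it is
$$\frac{\log^{3/2}(e+n\sigma^d)}{n\sigma^d},$$
provided $n\sigma^d\ge1$ and $\sigma^2\log(e+n\sigma^d)$ stays below $2\tau^2$ by a fixed factor. The constant $2$ is sharp. For $\alpha$-Hölder densities bounded below by $\kappa\ge0$, we find the exact dependence on $\kappa$. The logarithm disappears precisely when $\kappa\gtrsim\sigma^\alpha$. For arbitrary supports covered by $N$ sets of diameter $\sigma$, the rate in high ambient dimension is $N\log^2(n)/n$. One estimator attains all these rates, without tuning and with constants free of the ambient dimension. It adds the query point to the sample before solving the denoising score matching problem.

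## 1 Introduction

High-dimensional data often have few degrees of freedom near a given point, and the *local intrinsic dimension* (LID) counts them. Classical estimators infer it from distances to neighbors (Levina and Bickel, 2004). More recent ones use the way a generative model responds to Gaussian noise (Tempczyk et al., 2022; Stanczuk et al., 2024).

FLIPD (Kamkari et al., 2024) belongs to the second group. Let $p_\sigma$ be the density of $P*N(0,\sigma^2I_D)$ and let $s_\sigma=\nabla\log p_\sigma$. The Fokker–Planck equation $\partial_\sigma p_\sigma=\sigma\Delta p_\sigma$ gives two expressions for the *FLIPD field*:
$$T_\sigma(x;P):=D+\sigma\partial_\sigma\log p_\sigma(x)=D+\sigma^2\{\operatorname{div}s_\sigma(x)+\|s_\sigma(x)\|^2\}.\tag{1}$$
On a manifold, it converges to the dimension as $\sigma\to0$ wherever the density is positive and continuous (Leung et al., 2025). Brosse and Dalalyan (2026) give related expansions near boundaries and corners.

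Seo, Jeong and Kim (2026) made this field a statistical target. For $\alpha$-smooth densities between two positive constants, with $\alpha>2$, they proved the minimax rate $(n\sigma^d)^{-1}$ for $n^{-1/(2\alpha+d)}\le\sigma\le\sigma_0$. Their estimator clips the field of the empirical denoising score matching (DSM) solution at $D+1$. The field (1) is defined for every distribution, however, and two features of their analysis are lost when the density may vanish.

1. The field is no longer bounded in terms of the dimension. Tempczyk et al. (2025) computed its overshoot in Gaussian tails and on parallel hyperplanes.
2. The local sample size is no longer of order $n\sigma^d$. The field at a query can depend on a mass of order $1/n$.

Scores and their derivatives have been estimated without density lower bounds (Wibisono et al., 2024; Zhang et al., 2024; Yakovlev et al., 2025), and Liu (2026) obtains sharp logarithmic factors for noisy observations. Those works average the error in a derivative of a log-density under that same density. The FLIPD loss averages under the unsmoothed law $P$, which can concentrate where the field is most sensitive. We therefore ask:

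> *How difficult is it to estimate the FLIPD field when nothing is assumed about how the mass is spread over the manifold?*

### 1.1 Contributions

For smoothness $\alpha\ge0$ and density floor $\kappa\ge0$, put
$$\Lambda=\log\Big(e+\frac{\sigma^\alpha}{\kappa+(n\sigma^d)^{-1}}\Big).$$
The case $\alpha=\kappa=0$ is the class of all probability measures on the manifold.

- **An interface inequality.** For any distribution, the Gaussian posterior can split between nearby mass and mass at distance $\rho\sigma$ on only a fraction $O(1/\rho)$ of the manifold's cells of size $\sigma$. Theorem 1 proves this for distances up to almost twice the reach.

- **Minimax lower bound.** Theorem 2 gives the lower bound $\Lambda^{3/2}/(n\sigma^d)$ on every regular manifold when $\sigma^2\Lambda\lesssim1$. Without a density floor, clipping at any fixed level makes an estimator inconsistent (Proposition 3).

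- **Query-augmented DSM and matching upper bound.** Theorem 5 attains this rate when $\sigma^2\Lambda\le2(1-\varepsilon)\tau^2$. The estimator uses only the data, the query and $\sigma$. For fixed $\kappa>0$, this recovers the known upper rate with no smoothness assumption and no dependence on $D$.

- **Sharpness of the geometric assumptions.** When $\sigma^2\Lambda\ge2(1+\varepsilon)\tau^2$, the rate can be larger by a factor of order $1/\sigma$ (Theorem 7). For supports restricted only by a covering number, the logarithmic exponent is $2$ (Theorem 8).

## 2 Main Results

This section states the model, the interface inequality and the risk bounds. Appendices A and B contain notation and geometric facts. Theorems 1, 2 and 5 are proved in Appendices C, D and E, and Theorems 7 and 8 in Appendix F.

### 2.1 Statistical Models

Fix $1\le d<D$ and $\alpha\ge0$, and let $k=\lceil\alpha\rceil\vee2$. Let $\mathcal M\subset\mathbb R^D$ be a compact, connected, $d$-dimensional $C^k$ submanifold without boundary, with reach at least $\tau$ and volume at most $V$. Fix $L_{\mathcal M}\ge1$ and $0<r_{\mathcal M}\le(4L_{\mathcal M})^{-1}$ such that every $x\in\mathcal M$ has a chart
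$$\Psi_x(v)=x+v+G_x(v)\in\mathcal M,\qquad v\in T_x\mathcal M,\quad\|v\|<r_{\mathcal M}.\tag{2}$$
Here $G_x(v)\perp T_x\mathcal M$, $G_x(0)=0$, $DG_x(0)=0$, and $\|D^jG_x\|\le L_{\mathcal M}$ for $2\le j\le k$. The image of $\Psi_x$ is required to contain $\mathcal M\cap B(x,r_{\mathcal M}/2)$. Such constants exist for every compact $C^k$ submanifold without boundary.

For $0\le\kappa\le\kappa_0:=1\wedge(8V)^{-1}$, define
$$\begin{aligned}
\mathcal P_{0,\kappa}&:=\{P\text{ a Borel probability measure on }\mathcal M:\ P\ge\kappa\operatorname{vol}_{\mathcal M}\},\\
\mathcal P_{\alpha,\kappa}&:=\{P\in\mathcal P_{0,\kappa}:\ P=f\operatorname{vol}_{\mathcal M},\ \|f\|_{\mathcal H^\alpha}\le L_f\},\qquad\alpha>0.
\end{aligned}$$
The floor $\kappa$ may be zero and may depend on $n$ and $\sigma$. We take $L_f\ge L_*$, where $L_*$ is a sufficiently large constant depending only on $\alpha$ and the geometric parameters. Some such condition is needed for the lower bounds, since a small Hölder ball can itself force $f$ to be positive. Put
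$$m:=\kappa+(n\sigma^d)^{-1},\qquad\Lambda:=\log(e+\sigma^\alpha/m).\tag{3}$$

Constants, including a sufficiently small $\sigma_0>0$, may depend on $d,\alpha,\tau,V,r_{\mathcal M},L_{\mathcal M}$, on $L_f$ in upper bounds, and on $\varepsilon$ where it appears. They do not depend on $n,\sigma,\kappa,P$ or $D$.

### 2.2 FLIPD Field

For a probability measure $P$ on $\mathbb R^D$, write
$$q_x(u):=\frac{\|u-x\|^2}{\sigma^2},\qquad K_x(u):=e^{-q_x(u)/2},\qquad Z(x)=Z(P,x):=\int K_x\,dP.$$
Let $\pi_x(du):=K_x(u)P(du)/Z(x)$. This is the posterior law of a clean point given the noisy value $x$. Differentiating under the integral in (1) gives
$$T_\sigma(x;P)=\pi_x(q_x),\tag{4}$$
where $\pi_x(g)=\int g\,d\pi_x$. We also use the measure
$$\nu(dx):=P(dx)/Z(x).$$
It gives mass at most $2$ to any set of diameter $\sigma$ (Lemma B.2). Integrals against $\nu$ are therefore controlled by counting cells of size $\sigma$, and $\nu(\mathcal M)\lesssim\sigma^{-d}$.

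### 2.3 Interface Inequality

The first result is deterministic. It improves this cell count when the posterior is required to reach distant points.

**Theorem 1 (Interface inequality).** *Let $0<\varepsilon<1$ and $0<\sigma\le\sigma_0$. For every probability measure $P$ on $\mathbb R^D$ and every $\rho>0$,*
$$\int_{\mathcal M}\pi_x\{u\in\mathcal M:\rho\sigma\le\|u-x\|\le2(1-\varepsilon)\tau\}\,\nu(dx)\lesssim\frac1{\rho\sigma^d}.\tag{5}$$
*Consequently, if $0<R\sigma\le2(1-\varepsilon)\tau$, then*
$$\int_{\mathcal M}\pi_x\big(q_x^2\,\mathbf 1_{\mathcal M\cap\{q_x\le R^2\}}\big)\,\nu(dx)\lesssim R^3\sigma^{-d}.\tag{6}$$

Counting cells alone would give $R^4$ in (6). The proof gains a factor by showing that the cells which contribute substantially to (5) satisfy a cone condition, so they form a set of codimension one. This adapts to a positive scale the classical argument that a monotone map is multivalued only on Lipschitz hypersurfaces (Zajíček, 1978; Alberti and Ambrosio, 1999).

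### 2.4 Minimax Lower Bound

We use the loss of Seo et al. (2026). For an estimator based on independent $X_1,\dots,X_n\sim P$, let
$$\mathcal R_{n,\sigma}(\widehat T,P):=\mathbb E\int|\widehat T(x)-T_\sigma(x;P)|^2\,P(dx),\qquad
\mathfrak R_{n,\sigma}(\mathcal P):=\inf_{\widehat T}\sup_{P\in\mathcal P}\mathcal R_{n,\sigma}(\widehat T,P).$$
The infimum is over jointly measurable estimators, which may use knowledge of $\mathcal M$.

**Theorem 2 (Minimax lower bound).** *If $0<\sigma\le\sigma_0$ and*
$$n\sigma^{2\alpha+d}\ge\kappa\vee\sigma^\alpha,\tag{7}$$
*then*
$$\mathfrak R_{n,\sigma}(\mathcal P_{\alpha,\kappa})\gtrsim\frac{(\Lambda\wedge\sigma^{-2})^{3/2}}{n\sigma^d}.$$

Condition (7) holds whenever $\sigma\ge h_n:=n^{-1/(2\alpha+d)}$.

The construction places heavy clusters on a grid of spacing of order $r\sigma$, with $r^2\asymp\Lambda\wedge\sigma^{-2}$. Each is surrounded, at distance $r\sigma$, by light clusters whose masses are smaller by the factor $e^{-r^2/2}$. At a light cluster, the posterior gives comparable weight to light and heavy mass, so the field is of order $r^2$. Uncertainty about the light mass costs $r^4/n$ per cluster. There is room for order $\sigma^{-d}/r$ light clusters, which gives $r^3/(n\sigma^d)$.

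### 2.5 Query-Augmented Denoising Score Matching

Seo et al. (2026, Proposition 4) showed that inserting the exact empirical DSM minimizer into (1) gives
$$\widehat T^{\rm raw}_\sigma(x)=\frac{\sum_iq_x(X_i)K_x(X_i)}{\sum_iK_x(X_i)}.$$
Neither this ratio nor its clipped version is optimal in general.

**Proposition 3 (Clipped and raw estimators).**

*(i) For each $b>0$ there are $c_b,\sigma_b>0$ with the following property. If $\sigma\le\sigma_b$ and $\kappa\le c_b\sigma^\alpha$, every estimator with values in $[0,b]$ has maximal risk at least $c_b\sigma^\alpha$ over $\mathcal P_{\alpha,\kappa}$, for every $n$.*

*(ii) If $\sigma\le\sigma_0$, $n\sigma^{d+\alpha}\ge1$ and $\sigma^2\log n\le r_{\mathcal M}^2/64$, the maximal risk of $\widehat T^{\rm raw}_\sigma$ over $\mathcal P_{\alpha,0}$ is at least $c(n\sigma^4)^{-1}$.*

For $\sigma\ge h_n$, the bound in (i) is at least $c_b(n\sigma^d)^{-1/2}$. For $d\le3$, the bound in (ii) exceeds $(n\sigma^d)^{-1}$ by a power of $1/\sigma$.

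We instead solve the DSM problem for the sample $X_1,\dots,X_n,x$ and evaluate its field at $x$. Since $K_x(x)=1$ and $q_x(x)=0$, the result is
$$\widehat T^+_\sigma(x):=\frac{\sum_{i=1}^nq_x(X_i)K_x(X_i)}{1+\sum_{i=1}^nK_x(X_i)}.\tag{8}$$
By exchangeability, its risk is also the mean squared error of the raw estimator at its own training points, for a sample of size $n+1$.

**Proposition 4 (Pointwise risk).** *There is an absolute constant $C$ such that, for all $P$, $x$, $n$ and $\sigma$,*
$$\mathbb E|\widehat T^+_\sigma(x)-T_\sigma(x;P)|^2\le C\,\frac{\pi_x(q_x^2)}{1+nZ(x)}.\tag{9}$$

The stabilizing effect of the query's own weight has also been used for Gaussian self-attention. Lemma 3.9 of arXiv:2612.16942 gives a first-moment error bound there, with denominator $\sqrt{1+nZ}$. The sharp exponent below comes from combining (9) with Theorem 1.

### 2.6 Minimax Upper Bound

**Theorem 5 (Matching upper bound).** *Let $0<\varepsilon<1$, $n\ge1$ and $0<\sigma\le\sigma_0$. If*
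$$\sigma^2\Lambda\le2(1-\varepsilon)\tau^2,\tag{10}$$
*then*
$$\sup_{P\in\mathcal P_{\alpha,\kappa}}\mathcal R_{n,\sigma}(\widehat T^+_\sigma,P)\lesssim\frac{\Lambda^{3/2}}{n\sigma^d}.$$
*Hence, under (7) and (10),*
$$\mathfrak R_{n,\sigma}(\mathcal P_{\alpha,\kappa})\asymp\frac{\Lambda^{3/2}}{n\sigma^d}.$$
*Without (10), the maximal risk of $\widehat T^+_\sigma$ is at most $C(n\sigma^{d+4})^{-1}$.*

Condition (10) holds for large $n$ whenever $\sigma=o((\log n)^{-1/2})$. Since (8) does not use $\mathcal M$, the rate is the same when the manifold is unknown.

**Remark 6 (Cost of the density floor).** For $\alpha=\kappa=0$, the rate is $\log^{3/2}(e+n\sigma^d)/(n\sigma^d)$. Now let $\alpha>0$ and $h_n\le\sigma\to0$. Then $n\sigma^{d+\alpha}\ge n^{\alpha/(2\alpha+d)}$, so the rate $(n\sigma^d)^{-1}$ holds if and only if $\kappa\gtrsim\sigma^\alpha$. For $\kappa=0$ and $\sigma=h_n$, the minimax rate is
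$$n^{-2\alpha/(2\alpha+d)}(\log n)^{3/2}.$$
The logarithmic exponent depends on neither $d$ nor $\alpha$.

### 2.7 Beyond the Reach

The distance at which heavy mass can compete with light mass is about $\sigma\sqrt{2\Lambda}$. Condition (10) keeps it below $2\tau$. Past that distance, one sheet of the manifold can compete with an entire parallel sheet.

**Theorem 7 (Sharp threshold).** *For all $d\ge1$, $\tau>0$ and $0<\varepsilon<1$, there is a compact, connected $C^\infty$ hypersurface $\mathcal M\subset\mathbb R^{d+1}$ of reach at least $\tau$ on which*
$$\mathfrak R_{n,\sigma}(\mathcal P_{\alpha,\kappa})\asymp(n\sigma^{d+4})^{-1}$$
*whenever $\sigma\le\sigma_0$ and $\sigma^2\Lambda\ge2(1+\varepsilon)\tau^2$.*

On this manifold, $n\sigma^d\mathfrak R_{n,\sigma}$ has order $\sigma^{-3}$ at $\sigma^2\Lambda=2(1-\varepsilon)\tau^2$ and order $\sigma^{-4}$ at $\sigma^2\Lambda=2(1+\varepsilon)\tau^2$.

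We can also remove the manifold altogether. Let $\mathcal Q_{N,\sigma}$ be the class of probability measures on $\mathbb R^D$ whose support is covered by $N$ sets of diameter at most $\sigma$.

**Theorem 8 (Arbitrary supports).** *There are absolute constants $c,C>0$ such that, for all $n,N,D$ and $\sigma$,*
$$\sup_{P\in\mathcal Q_{N,\sigma}}\mathcal R_{n,\sigma}(\widehat T^+_\sigma,P)\le C\,\frac{N\log^2(2n)}n.$$
*If $2\le N\le n$ and $D\ge16\log N$, then $\mathfrak R_{n,\sigma}(\mathcal Q_{N,\sigma})\ge cN\log^2(2n)/n$.*

**Remark 9 (Unions of manifolds).** Suppose $P$ is carried by a fixed finite union of manifolds as in Section 2.1, of dimensions at most $d$. Let $R=2\sqrt{\log(2n)}$, and assume $\sigma\le\sigma_0$ and $R\sigma\le\tau$. Suppose the points of one manifold lying within $R\sigma$ of another are covered, in total, by $N_{\rm sing}$ sets of diameter $\sigma$. Appendix F.2 shows that
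$$\mathcal R_{n,\sigma}(\widehat T^+_\sigma,P)\lesssim\frac{\log^{3/2}(2n)}{n\sigma^d}+\frac{N_{\rm sing}\log^2(2n)}n.$$

## 3 Conclusion

The FLIPD field can be estimated for every distribution on a regular manifold. Below the threshold $\sigma^2\Lambda=2\tau^2$, removing the density assumptions costs a factor of exact order $\Lambda^{3/2}$. The cost comes from interfaces on which light and heavy mass have comparable posterior weight. Adding the query to the training sample is enough to attain the optimal rate.

These results concern the field itself, which can be far from $d$ on such interfaces. We have not determined the rate in the critical window $\sigma^2\Lambda\sim2\tau^2$. Beyond that window, $n\sigma^d\mathfrak R_{n,\sigma}$ lies between orders $\sigma^{-3}$ and $\sigma^{-4}$, and its dependence on the particular manifold remains open. Guarantees for parameterized score models would also require control of approximation and optimization errors.

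## References

Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230.

Bernton, E., Ghosal, P. and Nutz, M. (2022). Entropic optimal transport: geometry and large deviations. *Duke Math. J.* 171.

Brosse, N. and Dalalyan, A. S. (2026). Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.

Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Kamkari, H., Ross, B. L., Hosseinzadeh, R., Cresswell, J. C. and Loaiza-Ganem, G. (2024). A geometric view of data complexity: efficient local intrinsic dimension estimation with diffusion models. *NeurIPS.*

Leung, K. K., Hosseinzadeh, R. and Loaiza-Ganem, G. (2025). On convolutions, intrinsic dimension, and diffusion models. *TMLR.*

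Levina, E. and Bickel, P. J. (2004). Maximum likelihood estimation of intrinsic dimension. *NeurIPS.*

Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

*Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits* (2026). arXiv:2612.16942.

Seo, J., Jeong, W. and Kim, J. (2026). Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker-Planck equation. arXiv:2609.04822.

Stanczuk, J. P., Batzolis, G., Deveney, T. and Schönlieb, C.-B. (2024). Diffusion models encode the intrinsic dimension of data manifolds. *ICML.*

Tempczyk, P., Garncarek, Ł., Filipiak, D. and Kurpisz, A. (2025). A Wiener process perspective on local intrinsic dimension estimation methods. *AAAI.* arXiv:2406.17125.

Tempczyk, P., Michaluk, R., Garncarek, Ł., Spurek, P., Tabor, J. and Goliński, A. (2022). LIDL: local intrinsic dimension estimation using approximate likelihood. *ICML.*

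Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. *COLT.*

Yakovlev, K., Markovich, A. and Puchkin, N. (2025). Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.

Zajíček, L. (1978). On the points of multiplicity of monotone operators. *Comment. Math. Univ. Carolin.* 19.

Zhang, K., Yin, H., Liang, F. and Liu, J. (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. *ICML.*

# Appendix

## A Preliminaries

### A.1 Notation

Balls $B(x,t)$ are closed and Euclidean. A set is *$s$-separated* if distinct points are at distance at least $s$. We write $\Pi_z$ and $\Pi_z^\perp$ for the orthogonal projections onto $T_z\mathcal M$ and its complement. Derivatives carry operator norms. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, follow the convention of Section 2.1.

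We extend $Z(\mu,x)$ and formula (4) to nonzero finite measures $\mu$. Multiplying $\mu$ by a positive constant leaves $T_\sigma(x;\mu)$ unchanged.

### A.2 Function Class and Geometry

For $\alpha>0$, let $l=\lceil\alpha\rceil-1$ and define
$$\|f\|_{\mathcal H^\alpha}:=\sup_{x\in\mathcal M}\Big\{\max_{0\le j\le l}\|D^j(f\circ\Psi_x)\|_\infty+[D^l(f\circ\Psi_x)]_{C^{0,\alpha-l}}\Big\},$$
where the bracket is the Hölder seminorm on the chart domain.

By Federer (1959, Theorem 4.18), a compact submanifold has reach at least $\tau$ if and only if
$$\|\Pi_z^\perp(u-z)\|\le\frac{\|u-z\|^2}{2\tau}\qquad\text{for all }u,z\in\mathcal M.\tag{A.1}$$

## B Local Geometry and Kernel Covering

**Lemma B.1.** *The following hold for every $z\in\mathcal M$.*

*(a) We have $\|v-v'\|\le\|\Psi_z(v)-\Psi_z(v')\|\le2\|v-v'\|$, and the Jacobian of $\Psi_z$ lies in $[1,2^d]$.*

*(b) If $t\le r_{\mathcal M}/2$ and $x,x'\in\mathcal M\cap B(z,t)$, then $\|\Pi_z^\perp(x'-x)\|\le L_{\mathcal M}t\|x'-x\|$.*

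*(c) We have $\operatorname{vol}_{\mathcal M}B(z,t)\le Ct^d$ for all $t>0$, and $\operatorname{vol}_{\mathcal M}B(z,t)\ge ct^d$ for $t\le r_{\mathcal M}$.*

*(d) For $s\le r_{\mathcal M}$, an $s$-separated subset of $\mathcal M$ has at most $Cs^{-d}$ points, of which at most $C(1+t/s)^d$ lie in $B(z,t)$.*

*Proof.* The chart bounds give $\|DG_z(v)\|\le L_{\mathcal M}\|v\|\le1/4$. Together with the orthogonality in (2), this proves (a) and (b).

The set $\mathcal M\cap B(z,t)$ contains $\Psi_z(B(0,t/2))$ when $t\le r_{\mathcal M}$. It is contained in $\Psi_z(B(0,t))$ when $t\le r_{\mathcal M}/2$, and for larger $t$ its volume is at most $V\le Ct^d$. This proves (c). For (d), apply (c) to the disjoint balls of radius $s/3$ around the points. ∎

Taking maximal separated sets turns (d) into the corresponding covering bounds. We will also use the following consequence of summing over shells. For fixed $\gamma>0$,
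$$\mu(B(x,t\sigma))\le b(1+t)^d\ \text{ for all }t>0\quad\Longrightarrow\quad\int e^{-\gamma q_x}\,d\mu\le C_\gamma b.\tag{B.1}$$

The next lemma is a weighted form of a standard covering argument in kernel regression (Györfi et al., 2002, Chapter 5).

**Lemma B.2.** *Let $P$ be any probability measure on $\mathbb R^D$, and put $w(x):=\pi_x(B(x,\sigma))$. If a Borel set $A$ is covered by $N$ sets of diameter at most $\sigma$, then for every measurable $g\ge0$,*
$$\int_Ag\,d\nu\le2N\sup_{x\in A}g(x)w(x).$$

*Proof.* Intersect $A$ with the closures of the covering sets. It then suffices to treat $\operatorname{diam}A\le\sigma$ and $P(A)>0$. For $x\in A$, we have $w(x)\ge e^{-1/2}P(A)/Z(x)$. Thus $g(x)/Z(x)\le2g(x)w(x)/P(A)$. Integrate over $A$ against $P$. ∎

In particular, $\nu(A)\le2N$. Lemma B.1(d) then gives
$$\nu(\mathcal M)\le C\sigma^{-d},\qquad\nu(\mathcal M\cap B(u,t\sigma))\le C(1+t)^d\quad(u\in\mathcal M).\tag{B.2}$$

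## C Proof of Theorem 1

We first compare the posteriors at two queries. The identity used is the two-point case of the cyclical invariance of entropic optimal transport (Bernton et al., 2022).

**Lemma C.1.** *For $x,x'\in\mathbb R^D$ and nonempty Borel sets $A,A'$,*
$$\pi_x(A)\,\pi_{x'}(A')\le\sup_{u\in A,\ u'\in A'}\exp\frac{\langle x'-x,u'-u\rangle}{\sigma^2}.$$

*Proof.* Expanding the squares gives
$$K_x(u)K_{x'}(u')=K_x(u')K_{x'}(u)\exp\{\langle x'-x,u'-u\rangle/\sigma^2\}.$$
Integrate over $A\times A'$ against $P\otimes P$, divide by $Z(x)Z(x')$, and use $\pi_x(A')\pi_{x'}(A)\le1$. ∎

### C.1 Main Proof of Theorem 1

Let $J_\rho(x)$ be the integrand in (5). Set
$$\theta:=\frac{\varepsilon}{2\sqrt d},\qquad a:=\min\Big\{\frac\theta{16},\ \frac{\theta}{16L_{\mathcal M}\tau},\ \frac{r_{\mathcal M}}{4\tau}\Big\},\qquad t:=a\rho\sigma.$$
Choose $\rho_0\ge8/\theta$ so that $e^{-\theta\rho/8}\le(2d\rho^2)^{-1}$ for all $\rho\ge\rho_0$. If $\rho<\rho_0$, then (5) follows from (B.2). If $\rho\sigma>2\tau$, then $J_\rho=0$. We may therefore assume $\rho\ge\rho_0$ and $\rho\sigma\le2\tau$. In particular, $t\le r_{\mathcal M}/2$ and $L_{\mathcal M}t\le\theta/8$.

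**Step 1: reduction to counting.** Let $E:=\{x\in\mathcal M:w(x)J_\rho(x)>1/\rho\}$. Lemma B.2 gives
$$\int_{\mathcal M\setminus E}J_\rho\,d\nu\lesssim\sigma^{-d}/\rho.$$
Let $E'$ be a maximal $(\sigma/2)$-separated subset of $E$. The same lemma gives $\nu(E)\le2|E'|$. Since $\mathcal M$ is covered by $C(\rho\sigma)^{-d}$ balls $B(z,t)$ with $z\in\mathcal M$, it suffices to prove
$$|E'\cap B(z,t)|\lesssim\rho^{d-1}.\tag{C.1}$$
On $E$, both $w$ and $J_\rho$ exceed $1/\rho$, because each is at most one.

**Step 2: assigning tangent directions.** Fix $z$ and an orthonormal basis of $T_z\mathcal M$. Let $\Sigma$ consist of the basis vectors and their negatives. Take $x\in\mathcal M\cap B(z,t)$ and $u\in\mathcal M$ with $\ell:=\|u-x\|\in[\rho\sigma,2(1-\varepsilon)\tau]$.

We have $\|x-z\|\le a\ell$ and $\|u-z\|\le(1+a)\ell$. Applying (A.1) twice at $z$, and using $a\le\varepsilon/8$, gives
$$\|\Pi_z^\perp(u-x)\|\le\{(1+a)^2+a^2\}\frac{\ell^2}{2\tau}\le(1+\varepsilon/2)(1-\varepsilon)\ell\le(1-\varepsilon/2)\ell.$$
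Hence $\|\Pi_z(u-x)\|\ge\varepsilon\ell/2$. For some $\zeta\in\Sigma$, the point $u$ therefore belongs to
$$A_{x,\zeta}:=\{u:\|u-x\|\ge\rho\sigma,\ \langle\zeta,u-x\rangle\ge\theta\|u-x\|\}.$$
By the union bound, each $x\in E'\cap B(z,t)$ can be given a label $\zeta\in\Sigma$ with $\pi_x(A_{x,\zeta})>(2d\rho)^{-1}$.

**Step 3: the cone condition.** Let $x\ne x'$ have the same label $\zeta$, and put $\xi:=(x'-x)/\|x'-x\|$. Suppose $\|\xi-\zeta\|\le\theta/2$. For $u\in A_{x,\zeta}$ and $u'\in B(x',\sigma)$,
$$\langle\xi,u-x\rangle\ge\theta\rho\sigma/2,\qquad\langle\xi,u'-x\rangle\le2t+\sigma\le\theta\rho\sigma/4.$$
Since $\|x'-x\|\ge\sigma/2$, it follows that $\langle x'-x,u'-u\rangle\le-\theta\rho\sigma^2/8$. Lemma C.1 now gives
$$\frac1{2d\rho^2}<\pi_x(A_{x,\zeta})\,w(x')\le e^{-\theta\rho/8},$$
contrary to the choice of $\rho_0$. Thus $\|\xi-\zeta\|>\theta/2$. Exchanging $x$ and $x'$ gives $\|\xi+\zeta\|>\theta/2$.

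**Step 4: projection.** One of the two norms $\|\xi\pm\zeta\|$ is at least one, so
$$\|\xi-\langle\xi,\zeta\rangle\zeta\|=\tfrac12\|\xi-\zeta\|\,\|\xi+\zeta\|\ge\theta/4.$$
Lemma B.1(b) gives $\|\Pi_z^\perp\xi\|\le\theta/8$. The projection of $\xi$ onto $W:=T_z\mathcal M\cap\zeta^\perp$ therefore has norm at least $\theta/8$.

The points with label $\zeta$ thus project injectively onto a $(\theta\sigma/16)$-separated subset of a ball of radius $t$ in $W$. As $\dim W=d-1$, there are at most $C\rho^{d-1}$ of them. When $d=1$, there is at most one. Summing over the $2d$ labels proves (C.1), and hence (5).

Finally, $q^2=\int_0^{\sqrt q}4\rho^3\,d\rho$. By Tonelli's theorem, the left side of (6) is at most
$$\int_0^R4\rho^3\int_{\mathcal M}J_\rho\,d\nu\,d\rho\lesssim R^3\sigma^{-d}.\qquad∎$$

## D Proof of Theorem 2

### D.1 Assouad's Scheme

All our minimax lower bounds use the following form of Assouad's argument (see Tsybakov, 2009, Chapter 2).

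**Lemma D.1.** *Let $P_0,\beta_1,\dots,\beta_M$ be probability measures, and let $p,t,\Gamma>0$. Suppose $p\sum_j\beta_j\le P_0$. Suppose also that, for all $j$ and $x\in\operatorname{supp}\beta_j$,*
$$Z(P_0,x)\le\Gamma p,\qquad Z(\beta_j,x)\ge\tfrac12,\qquad T_\sigma(x;P_0)\ge t,\qquad T_\sigma(x;\beta_j)\le t/4.\tag{D.1}$$
*Let $0<\eta\le1$ satisfy $np\eta^2\le1/8$. For $\omega\in\{0,1\}^M$, let $P_\omega$ be the normalization of $\mu_\omega:=P_0+\eta p\sum_j\omega_j\beta_j$. Then every estimator satisfies*
$$\max_\omega\mathcal R_{n,\sigma}(\widehat T,P_\omega)\ge2^{-12}Mp\eta^2t^2/\Gamma^2.$$

*Proof.* We have $P_0\le\mu_\omega\le2P_0$. Hence $P_\omega\ge(p/2)\sum_j\beta_j$, and $T_\sigma(x;\mu_\omega)\ge t/2$ on each $\operatorname{supp}\beta_j$.

Let $\omega_j=0$, and let $\omega'$ be obtained by changing this coordinate to one. For $x\in\operatorname{supp}\beta_j$, formula (4) gives
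$$T_\sigma(x;P_\omega)-T_\sigma(x;P_{\omega'})=\frac{\eta pZ(\beta_j,x)}{Z(\mu_{\omega'},x)}\{T_\sigma(x;\mu_\omega)-T_\sigma(x;\beta_j)\}\ge\frac{\eta t}{16\Gamma}=:\Delta.$$
Moreover, $P_{\omega'}=(1-\gamma)P_\omega+\gamma\beta_j$ with $\gamma\le\eta p$, and $d\beta_j/dP_\omega\le2/p$. Thus $\chi^2(P_{\omega'}\Vert P_\omega)\le2p\eta^2$. The Kullback–Leibler divergence between the $n$-fold products is at most $1/4$. By Pinsker's inequality, the minimum of these two product measures has mass at least $1/2$.

For every realization of $\widehat T$, its squared $L^2(\beta_j)$ distances to the two fields sum to at least $\Delta^2/2$. The two expected squared errors therefore sum to at least $\Delta^2/4$. Finally,
$$\mathcal R_{n,\sigma}(\widehat T,P_\omega)\ge\frac p2\sum_j\mathbb E_\omega\|\widehat T-T_\sigma(\cdot;P_\omega)\|_{L^2(\beta_j)}^2.$$
Averaging over $\omega$ and pairing along each coordinate gives the lower bound $Mp\Delta^2/16$. ∎

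### D.2 Auxiliary Lemmas

Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to one on $[0,1/4]$ and zero on $[1,\infty)$. For $z\in\mathcal M$ and $0<s\le r_{\mathcal M}$, let $\beta_{z,s}$ be the probability measure on $\mathcal M$ with density proportional to $\psi(\|u-z\|^2/s^2)$. By Lemma B.1(c), its density is at most $Cs^{-d}$, and is at least $cs^{-d}$ on $\mathcal M\cap B(z,s/2)$.

**Lemma D.2.** *Let $\alpha>0$. If the balls $B(z_j,s)$ are disjoint and $0\le b_j\le b$, the density of $\sum_jb_j\beta_{z_j,s}$ has $\mathcal H^\alpha$ norm at most $Cbs^{-d-\alpha}$.*

*Proof.* The $i$th ambient derivative of $\psi(\|u-z\|^2/s^2)$ has norm at most $C_is^{-i}$, independently of $D$. By the chain rule and disjointness, the $i$th derivative of the density in any chart is bounded by $Cbs^{-d-i}$ for $i\le l+1=\lceil\alpha\rceil$. The chart domain is convex. The increment of the $l$th derivative between $v$ and $v'$ is therefore at most
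$$Cbs^{-d-l}\min\{1,\|v-v'\|/s\}\le Cbs^{-d-\alpha}\|v-v'\|^{\alpha-l}.\qquad∎$$

Fix $z_0\in\mathcal M$, write $\Psi=\Psi_{z_0}$, and identify $T_{z_0}\mathcal M$ with $\mathbb R^d$. Choose $v_*$ with $\|v_*\|=r_{\mathcal M}/2$, and put
$$U:=\mathcal M\cap B(z_0,r_{\mathcal M}/8),\qquad\beta_*:=\beta_{\Psi(v_*),\,r_{\mathcal M}/8}.$$
The measure $\beta_*$ will carry the mass left over by each construction. Its density has bounded Hölder norm, and its support is at distance at least $r_{\mathcal M}/4$ from $U$. Hence
$$Z(\beta_*,x)\le\exp\{-r_{\mathcal M}^2/(32\sigma^2)\},\qquad x\in U.\tag{D.2}$$

**Lemma D.3.** *Let $c_1=r_{\mathcal M}/64$. There are constants $r_1\ge4$ and $c_2,\Gamma>0$ with the following property. Suppose $\sigma\le\sigma_0$, $r_1\le r\le c_1/\sigma$, and*
$$p:=(\sigma/r)^{d+\alpha}e^{-r^2/2}\ge\kappa\sigma^d.$$
*Then there are $M\gtrsim\sigma^{-d}/r$ and probability measures $P_0,\beta_1,\dots,\beta_M$ that satisfy $p\sum_j\beta_j\le P_0$ and (D.1) with $t=c_2r^2$. For every $\eta\in(0,1]$, all the measures $P_\omega$ belong to $\mathcal P_{\alpha,\kappa}$.*

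*Proof.* Put $s=\sigma/r$ and $H=s^{d+\alpha}$, so that $p=He^{-r^2/2}$.

**Centers.** The heavy centers are $y_i=\Psi(v_i)$, where $v_i\in6r\sigma\mathbb Z^d$ and $\|v_i\|\le r_{\mathcal M}/32$. There are at least $c(r\sigma)^{-d}$ of them.

For each $i$, choose a $(2/r)$-separated set of at least $cr^{d-1}$ unit vectors $\zeta\in T_{y_i}\mathcal M$. By Lemma B.1(a) and continuity, there is $t_\zeta\in[r\sigma/2,r\sigma]$ with $\|\Psi_{y_i}(t_\zeta\zeta)-y_i\|=r\sigma$. The points $\Psi_{y_i}(t_\zeta\zeta)$ are $\sigma$-separated, because
$$\|t_\zeta\zeta-t_{\zeta'}\zeta'\|^2\ge t_\zeta t_{\zeta'}\|\zeta-\zeta'\|^2\ge\sigma^2.$$
List these points, over all $i$, as the light centers $a_1,\dots,a_M$. Then $M\gtrsim\sigma^{-d}/r$. The heavy and light centers together are $\sigma$-separated. Their balls of radius $s$ are disjoint and meet $\mathcal M$ only inside $U$.

**Measures.** Let $\beta_j=\beta_{a_j,s}$ and
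$$P_0:=2\kappa\operatorname{vol}_{\mathcal M}+H\sum_i\beta_{y_i,s}+p\sum_j\beta_j+b_*\beta_*,$$
where $b_*$ makes the total mass one. The first term has mass at most $1/4$. The next two have total mass at most $C\sigma^{-d}H\le Cr^{-d}\le1/4$ if $r_1$ is large. Thus $b_*\in[1/2,1]$.

The mass of $\mu_\omega$ lies in $[1,2]$, so $P_\omega\ge\kappa\operatorname{vol}_{\mathcal M}$. Every bump of radius $s$ in $\mu_\omega$ has coefficient at most $2H$. When $\alpha>0$, Lemma D.2 bounds the Hölder norm by a constant, which we include in $L_*$.

**Kernel mass.** Let $x\in\operatorname{supp}\beta_j$, and let $y_i$ be the heavy center associated with $a_j$. For $u\in B(y_i,s)$, we have $|\sqrt{q_x(u)}-r|\le2/r$, and so
$$r^2-4\le q_x(u)\le r^2+5.$$
This cluster contributes between $e^{-5/2}p$ and $e^2p$ to $Z(P_0,x)$.

A heavy cluster with lattice offset $6r\sigma\mathbf k$, $\mathbf k\ne0$, is at distance at least $4r\sigma\|\mathbf k\|$ from $x$. These clusters contribute at most $H\sum_{\mathbf k\ne0}e^{-8r^2\|\mathbf k\|^2}\le Cp$. By Lemma B.1 and (B.1), the light clusters contribute at most $Cp$, and the floor at most $C\kappa\sigma^d\le Cp$. Finally,
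$$p\ge(\sigma^2/c_1)^{d+\alpha}e^{-c_1^2/(2\sigma^2)},$$
so (D.2) is at most $p$ when $\sigma_0$ is small. Thus $Z(P_0,x)\le\Gamma p$, with $\Gamma$ independent of the choice of $r_1\ge4$.

**Field.** Keeping only the cluster at $y_i$ in the numerator of (4) gives
$$T_\sigma(x;P_0)\ge(r^2-4)e^{-5/2}/\Gamma\ge c_2r^2.$$
The support of $\beta_j$ has diameter at most $\sigma$, so $Z(\beta_j,x)\ge1/2$ and $T_\sigma(x;\beta_j)\le1$. Enlarging $r_1$ until $c_2r_1^2\ge4$ gives (D.1). ∎

### D.3 Main Proof of Theorem 2

Choose $\Lambda_0\ge r_1^2$ so that $\lambda^{-(d+\alpha)/2}e^{-\lambda/2}\ge(e^\lambda-e)^{-1}$ for all $\lambda\ge\Lambda_0$. Take $\sigma_0\le c_1/r_1$.

**Case 1: $\Lambda\ge\Lambda_0$.** Let $r=\sqrt\Lambda\wedge(c_1/\sigma)$. By (3), the number $p$ in Lemma D.3 satisfies
$$p\ge\frac{\sigma^{d+\alpha}}{e^\Lambda-e}=m\sigma^d=\kappa\sigma^d+\frac1n.$$
That lemma therefore applies, and $\eta=(8np)^{-1/2}\le1$. Lemma D.1 gives
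$$\mathfrak R_{n,\sigma}(\mathcal P_{\alpha,\kappa})\gtrsim\frac{Mr^4}n\gtrsim\frac{r^3}{n\sigma^d}.$$

**Case 2: $\Lambda<\Lambda_0$.** It suffices to prove a bound of order $(n\sigma^d)^{-1}$. Let $b=\kappa\vee(\kappa_0\sigma^\alpha)\le\kappa_0$. Put $P_0=2b\operatorname{vol}_{\mathcal M}+b_*\beta_*$, with $b_*$ chosen to make the mass one.

For $x\in U$, (B.1) and (D.2) give $Z(P_0,x)\le Cb\sigma^d$. Integration over $\Psi_x(\{\sigma/2\le\|v\|\le\sigma\})$ gives $\int q_xK_x\,dP_0\ge cb\sigma^d$. Hence $T_\sigma(x;P_0)\ge t_0$ on $U$, for a constant $t_0\in(0,1]$.

Let $s=\sqrt{t_0}\,\sigma/4$ and $\beta_j=\beta_{\Psi(v_j),s}$, where $v_j\in\sigma\mathbb Z^d$ and $\|v_j\|\le r_{\mathcal M}/32$. These $M\gtrsim\sigma^{-d}$ bumps have disjoint supports in $U$. On its own support, each has field at most $(2s/\sigma)^2=t_0/4$. Take $p=c_3b\sigma^d$, with $c_3\le1$ small enough that $p\sum_j\beta_j\le P_0$. Then (D.1) holds with $t=t_0$ and a constant $\Gamma$.

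Condition (7) implies $n\sigma^{d+\alpha}\ge1$, so $nb\sigma^d\ge\kappa_0$. The choice $\eta^2=\kappa_0/(8nb\sigma^d)$ therefore gives $\eta\le1$ and $np\eta^2=c_3\kappa_0/8\le1/8$. When $\alpha>0$, Lemma D.2 and (7) bound the Hölder norm of the perturbation by
$$C\eta b\sigma^{-\alpha}\le C\{b/(n\sigma^{2\alpha+d})\}^{1/2}\le C.$$
Also $P_\omega\ge b\operatorname{vol}_{\mathcal M}$. Thus every $P_\omega$ belongs to $\mathcal P_{\alpha,\kappa}$ if $L_*$ is large enough. Lemma D.1 gives a lower bound of order $M/n\gtrsim(n\sigma^d)^{-1}$. ∎

### D.4 Proof of Proposition 3

(i) Fix $r\ge r_1$ with $c_2r^2\ge b+1$. Lemma D.3 applies when $\sigma$ and $\kappa/\sigma^\alpha$ are small enough in terms of $b$. It gives $P_0\in\mathcal P_{\alpha,\kappa}$ whose field is at least $b+1$ on a set of mass at least $Mp\ge c_b\sigma^\alpha$. The estimator has error at least one on that set.

(ii) Let $p=1/(2n)$ and $P=(1-p)\beta_*+p\beta_{z_0,\sigma/2}$. By Lemma D.2 and $n\sigma^{d+\alpha}\ge1$, we have $P\in\mathcal P_{\alpha,0}$.

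Take $x$ in the support of the small bump. On $\operatorname{supp}\beta_*$ we have $q_x\ge q_*:=r_{\mathcal M}^2/(16\sigma^2)$. Since $qe^{-q/2}\le Ce^{-q/4}$,
$$T_\sigma(x;P)\le1+Cne^{-q_*/4}\le C.$$
With probability at least $1/2$, every observation lies in $\operatorname{supp}\beta_*$, and then $\widehat T^{\rm raw}_\sigma(x)\ge q_*$. For small $\sigma_0$, the risk is at least $\frac p2(q_*-C)^2\gtrsim(n\sigma^4)^{-1}$. ∎

## E Query-Augmented DSM and Proof of Theorem 5

### E.1 Proof of Proposition 4

Fix $x$, and write $T=T_\sigma(x;P)$, $v=\pi_x(q_x^2)$ and $\lambda=nZ(x)$. Let $K_i=K_x(X_i)\in(0,1]$, $g_i=q_x(X_i)-T$ and $S=\sum_iK_i$. Then
$$\widehat T^+_\sigma(x)-T=\frac{\sum_ig_iK_i-T}{1+S}.\tag{E.1}$$
We have $\mathbb E[g_iK_i]=0$, $\sum_i\mathbb E[g_i^2K_i]\le\lambda v$ and $T^2\le v$. The numerator in (E.1) therefore has second moment at most $(1+\lambda)v$. The event $\{S\ge\lambda/4\}$ thus contributes at most $16v/(1+\lambda)$ to the mean squared error.

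On the complementary event, Jensen's inequality with weights $1,K_1,\dots,K_n$ gives
$$|\widehat T^+_\sigma(x)-T|^2\le T^2+\sum_ig_i^2K_i.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{-S}\le e^{-\lambda/2}$. Consequently,
$$\mathbb P(S-K_i<\lambda/4)\le e^{1+\lambda/4}\,\mathbb Ee^{-S}\le e^{1-\lambda/4}.$$
The event $\{S-K_i<\lambda/4\}$ contains $\{S<\lambda/4\}$ and is independent of $X_i$. The remaining contribution is therefore at most $(1+\lambda)ve^{1-\lambda/4}\le Cv/(1+\lambda)$. ∎

### E.2 A Tail Inequality

For any $R>0$, integrating (9) gives
$$\mathcal R_{n,\sigma}(\widehat T^+_\sigma,P)\le\frac Cn\int\pi_x(q_x^2\mathbf 1_{\{q_x\le R^2\}})\,\nu(dx)+C\int\frac{\int_{\{q_x>R^2\}}q_x^2K_x\,dP}{1+nZ(x)}\,\nu(dx).\tag{E.2}$$
Theorem 1 controls the first term. Smoothness and the floor enter only through the following bound for the second.

**Lemma E.1.** *Fix $\gamma>0$ and put $\widetilde Z(x)=\int e^{-\gamma q_x}\,dP$. For $P\in\mathcal P_{\alpha,\kappa}$ and $\sigma\le\sigma_0$,*
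$$\int\frac{\widetilde Z(x)}{1+nZ(x)}\,\nu(dx)\le C_\gamma\,\frac{e^\Lambda}{n\sigma^d}.$$

*Proof.* On $\mathcal M$ we have $Z\ge c\kappa\sigma^d$, so $1+nZ\ge cn\sigma^dm$.

Suppose $\alpha=0$. Since $q_x(u)=q_u(x)$, Tonelli's theorem, (B.1) and (B.2) give
$$\int\widetilde Z\,d\nu=\iint e^{-\gamma q_u(x)}\,\nu(dx)\,P(du)\le C_\gamma.$$
The claim follows from $1/m\le e^\Lambda$.

Suppose $\alpha>0$, and fix $x\in\mathcal M$. Let $F$ be the Taylor polynomial of $f\circ\Psi_x$ at zero of degree $\lceil\alpha\rceil-1$. On the chart, $|f(\Psi_x(v))-F(v)|\le L_f\|v\|^\alpha$. Since $f\ge0$ and $K_x(\Psi_x(v))\ge e^{-2}$ for $\|v\|\le\sigma$,
$$\int_{\|v\|\le\sigma}|F(v)|\,dv\le C\{Z(x)+\sigma^{d+\alpha}\}.$$
All norms on the polynomials of this degree in $d$ variables are equivalent. Applying this to $F(\sigma\,\cdot)$, and adding the Taylor remainder, gives
$$f(\Psi_x(v))\le C(1+\|v\|/\sigma)^\alpha\{\sigma^{-d}Z(x)+\sigma^\alpha\},\qquad\|v\|<r_{\mathcal M}.$$
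By Lemma B.1(a), the chart contributes at most $C_\gamma\{Z(x)+\sigma^{d+\alpha}\}$ to $\widetilde Z(x)$. Its complement contributes at most $\exp\{-\gamma r_{\mathcal M}^2/(4\sigma^2)\}\le C_\gamma\sigma^{d+\alpha}$. Hence
$$\frac{\widetilde Z(x)}{1+nZ(x)}\le\frac{C_\gamma}n\Big(1+\frac{\sigma^\alpha}m\Big)\le\frac{C_\gamma e^\Lambda}n.$$
Integrate, using $\nu(\mathcal M)\le C\sigma^{-d}$. ∎

### E.3 Main Proof of Theorem 5

Let $\delta=\varepsilon/2$ and $R^2=2\Lambda/(1-\delta)$. By (10),
$$R^2\sigma^2\le4\tau^2\,\frac{1-\varepsilon}{1-\varepsilon/2}\le4\tau^2(1-\varepsilon/4)^2.$$
Apply (6) with $\varepsilon/4$ in place of $\varepsilon$. The first term of (E.2) is then at most $C\Lambda^{3/2}/(n\sigma^d)$.

For $q>R^2$,
$$q^2e^{-q/2}\le C_\delta\,e^{-(1-\delta)R^2/2}e^{-\delta q/4}=C_\delta\,e^{-\Lambda}e^{-\delta q/4}.$$
Lemma E.1 with $\gamma=\delta/4$ bounds the second term by $C/(n\sigma^d)$. Since $\Lambda\ge1$, the upper bound follows. Under (10), $\Lambda\wedge\sigma^{-2}\asymp\Lambda$, so Theorem 2 gives the matching lower bound.

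Finally, $\mathcal M$ is connected and is covered by a bounded number of balls of radius $r_{\mathcal M}$. Its diameter is therefore bounded by a constant, and $q_x\le C\sigma^{-2}$ on $\mathcal M$. Without assuming (10), (9) and (B.2) bound the risk by $C\sigma^{-4}\nu(\mathcal M)/n\le C(n\sigma^{d+4})^{-1}$. ∎

## F Proofs of Theorems 7 and 8

### F.1 Proof of Theorem 7

Let $\ell=2\tau\sqrt{1+\varepsilon}$, and let $B_d$ be the unit ball of $\mathbb R^d$. Choose a convex body $Q$ with $C^\infty$ boundary such that
$$B_d\times[\tau,\ell-\tau]\subset Q\subset\mathbb R^d\times[\tau,\ell-\tau].$$
A wider cylinder with a smoothly rounded rim will do. Put $\mathcal M=\partial(Q+B(0,\tau))$. This is a compact, connected $C^\infty$ hypersurface.

Each point of $\mathcal M$ is touched on both sides by a ball of radius $\tau$ whose interior misses $\mathcal M$. Thus (A.1) holds, and the reach is at least $\tau$. Above the interior of $B_d$, the manifold consists of two flat sheets, at heights $0$ and $\ell$. Choose its chart radius with $r_{\mathcal M}\le\tau$.

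The upper bound is the last assertion of Theorem 5. For the lower bound, let $r=\ell/\sigma$. The hypothesis says that $\Lambda\ge r^2/2$. For small $\sigma_0$, it follows that $m=\sigma^\alpha/(e^\Lambda-e)\le2e^{-r^2/2}$. Hence
$$p:=2\sigma^de^{-r^2/2}\ge\kappa\sigma^d+1/n.$$
On the upper sheet take $\beta^{\rm top}=\beta_{(0,\ell),\,r_{\mathcal M}/2}$. On the lower sheet take $\beta_j=\beta_{(v_j,0),\,\sigma/4}$, where $v_j\in\sigma\mathbb Z^d$ and $\|v_j\|\le r_{\mathcal M}/8$. There are $M\asymp\sigma^{-d}$ such bumps. Set
$$P_0=2\kappa\operatorname{vol}_{\mathcal M}+p\sum_j\beta_j+b_*\beta^{\rm top},$$
where the normalizing coefficient $b_*$ lies in $[1/2,1]$ for small $\sigma_0$. Since $p\sigma^{-d-\alpha}\le1$ for small $\sigma_0$, Lemma D.2 shows that all the resulting $P_\omega$ belong to $\mathcal P_{\alpha,\kappa}$.

For $x=(v,0)\in\operatorname{supp}\beta_j$ and $u=(v',\ell)$, we have $q_x(u)=r^2+\|v-v'\|^2/\sigma^2$. The density of $\beta^{\rm top}$ is bounded above, and is bounded below for $\|v'\|\le r_{\mathcal M}/4$. Thus $Z(\beta^{\rm top},x)\asymp p$. By (B.1), the other terms of $P_0$ contribute at most $Cp$ to the kernel mass. It follows that
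$$Z(P_0,x)\le Cp,\qquad T_\sigma(x;P_0)\ge cr^2.$$
Also $Z(\beta_j,x)\ge1/2$ and $T_\sigma(x;\beta_j)\le1$. Lemma D.1 with $\eta=(8np)^{-1/2}$ gives a lower bound of order $Mr^4/n\asymp(n\sigma^{d+4})^{-1}$. ∎

### F.2 Proof of Theorem 8 and Remark 9

**Upper bounds.** Take $R^2=4\log(2n)$ in (E.2). For $q>R^2$ we have $q^2e^{-q/2}\le Ce^{-q/4}\le C/n$. The second term is therefore at most $C\nu(\mathbb R^D)/n$. The first is at most $CR^4\nu(\mathbb R^D)/n$. Lemma B.2 gives $\nu(\mathbb R^D)\le2N$, which proves the upper bound in Theorem 8.

In Remark 9, $\nu(\mathbb R^D)\lesssim\sigma^{-d}$, so the second term is at most $C/(n\sigma^d)$. Queries within $R\sigma$ of another manifold contribute at most $CR^4N_{\rm sing}/n$ to the first term. At any other query $x$, the restriction of $\pi_x$ to $\{q_x\le R^2\}$ is carried by the manifold containing $x$. Applying (6) with $\varepsilon=1/2$ to each manifold bounds the contribution of these queries by $CR^3/(n\sigma^d)$.

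**Lower bound.** Two independent uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product above $1/2$ with probability at most $e^{-D/8}$, by Hoeffding's inequality. Since $D\ge16\log N$, a union bound gives unit vectors $\zeta_1,\dots,\zeta_{N-1}$ at mutual distances at least one. Put
$$p=\frac1{2n},\qquad r^2=2\log(2n),\qquad a_j=r\sigma\zeta_j,\qquad\beta_j=\delta_{a_j},$$
and let $P_0=\{1-(N-1)p\}\delta_0+p\sum_j\beta_j$.

The atom at zero has mass at least $1/2$, and $e^{-r^2/2}=p$. Hence
$$Z(P_0,a_j)\le2p+Np^2\le3p,\qquad T_\sigma(a_j;P_0)\ge r^2/6.$$
Moreover, $Z(\beta_j,a_j)=1$ and $T_\sigma(a_j;\beta_j)=0$. Every $P_\omega$ is supported on the same $N$ points, so it belongs to $\mathcal Q_{N,\sigma}$. Lemma D.1 with $\eta=1/2$, $\Gamma=3$ and $t=r^2/6$ gives
$$\mathfrak R_{n,\sigma}(\mathcal Q_{N,\sigma})\ge c\,\frac{N\log^2(2n)}n.\qquad∎$$
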